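\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\CC}{\textnormal{C}}
\newcommand{\dH}{d^\textnormal{H}}
\newcommand{\ev}{\textnormal{ev}}

\title{\textbf{Source-Limited Simple 2-Level Networks:\\ Exact Capacity at Rate One and\\ the Leading Constant at Every Rate}}
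\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the one-shot capacity of simple 2-level networks in which an adversary may corrupt up to $t$ of the edges leaving the source. Hojny, K\i l\i\c{c}, Kurz and Ravagnani computed this capacity for Family~E, whose members have two intermediate nodes and Singleton bound~$1$. We extend their theorem to all \textit{source-limited} networks, that is, to the simple 2-level networks with $2t+s$ source edges whose Singleton bound equals $s\ge1$. The number of intermediate nodes is arbitrary. For $s=1$ we compute the capacity exactly over every alphabet. For every $s$, with the network and $t$ fixed and the alphabet size $q$ tending to infinity, we show that a largest unambiguous code has size $(1+o(1))q^s/L$, where $L$ is an explicit integer. For Family~A the size is $(1+o(1))q^t/(\lfloor t/2\rfloor+1)$. We also find the leading constant for a class of networks with surplus source edges and a single bottleneck.
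\end{abstract}

\section{Introduction}

In network coding~\cite{ACLY}, the intermediate nodes of a network may compute functions of the symbols they receive. If an adversary can corrupt any $t$ edges, then linear network codes and rank-metric outer codes attain the cut-set bound over suitable alphabets~\cite{SKK}.

This paper concerns an omniscient adversary that is confined to a given set of edges. The Generalized Network Singleton Bound of~\cite{RK} still applies, but the Diamond Network shows that it need not be attained~\cite{BR}. Beemer, K\i l\i\c{c} and Ravagnani~\cite{BKR} bounded the capacity of general networks in terms of simple 2-level networks. They singled out five families of the latter, labeled A to E, computed the capacity of Families C and D, and showed that the Singleton bound is not attained for the other three; see also~\cite[Table~1]{CMRS}. Family~B was studied for small alphabets in~\cite{Kurz,HKKR}.

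The closest earlier result is due to Hojny, K\i l\i\c{c}, Kurz and Ravagnani~\cite[Theorem~3.8]{HKKR}. It concerns the networks $\mathfrak{E}_t=([t,t+1],[1,1])$ of Family~E, where the two lists give the in-degrees and out-degrees of the intermediate nodes. If $t=2m+\alpha$ with $\alpha\in\{0,1\}$, then a largest unambiguous code over $q$ symbols has size
\begin{equation}\label{eq:E}
\left\lfloor \frac{q-\alpha}{m+1}\right\rfloor,
\end{equation}
provided that this number is positive. Thus a factor of about $m+1$ is lost with respect to the Singleton bound. The proof uses repetition codes and a comparison of two majority counts.

Our goal is to compute this loss for any number of nodes and at any rate. We consider all simple 2-level networks $([n_1,\dots,n_k],[o_1,\dots,o_k])$ with $N=2t+s$ source edges, of which any $t$ can be attacked, and with Singleton bound $s\ge 1$. We call these networks source-limited. For $s=1$, Theorem~\ref{thm:exact} gives their exact capacity over every alphabet and contains~\eqref{eq:E}. For arbitrary $s$, Theorem~\ref{thm:main} shows that, for a fixed network and $q\to\infty$, a largest unambiguous code has size
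\[
(1+o(1))\,\frac{q^s}{L},\qquad
L=1+\max_{i\,:\,o_i=s<n_i}\left\lfloor\frac{\min\{n_i-s,\,N-n_i\}}{2}\right\rfloor,
\]
where an empty maximum is $0$. In particular, $L=\lfloor t/2\rfloor+1$ for the networks $\mathfrak{A}_t=([t,2t],[t,t])$ of Family~A. For these, the upper bound of~\cite{BKR} says that the size is smaller than $q^t$. A variation of the argument gives the leading constant for the family $\mathfrak{S}_{a,b,s}$ of~\cite{HKKR} and every adversarial power.

The upper bounds extend the count of output states in~\cite[Lemmas~3.4 and~3.5]{HKKR}. The main difficulty is the construction for $s\ge2$. A node that can decode locally sends its estimate together with a reliability level, as in~\cite{HKKR} and in Forney's generalized minimum distance decoding~\cite{Forney}. At rate one, a node that cannot decode needs at most one more state, the alarm symbol of~\cite{BR}. At higher rates such a node must still pass on information about its input; Kurz~\cite[Theorem~12]{Kurz} expresses this as a covering problem for Family~B. We show that $o(q^s)$ alarm states suffice, even when several nodes fail to decode at once. We use two standard tools: random linear maps, as in~\cite{Ho}, and interleaved Reed--Solomon codes, whose rows share their error locations~\cite{SSB}. Decoding from compressed received symbols is also studied, in a different model, in~\cite{TYB}.

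Section~\ref{sec:model} describes the model, and Section~\ref{sec:upper} contains the upper bounds. Sections~\ref{sec:one} and~\ref{sec:any} treat rate one and arbitrary rate, respectively. Section~\ref{sec:families} applies the results to two known families, and Section~\ref{sec:concl} lists two open questions.

\section{Problem Statement and Communication Model}\label{sec:model}

Throughout, $\mA$ is an alphabet of size $q\ge2$, where $q$ need not be a prime power, and $t\ge1$ is the adversarial power. We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$, and $\dH$ is the Hamming distance. In asymptotic statements the network and $t$ are fixed and $q\to\infty$.

\begin{definition}
For positive integers $n_i$ and $o_i$, the \textbf{simple 2-level network}
\[
\mN=([n_1,\dots,n_k],[o_1,\dots,o_k])
\]
has a source $S$, a terminal $T$ and intermediate nodes $V_1,\dots,V_k$, with $n_i$ edges from $S$ to $V_i$ and $o_i$ edges from $V_i$ to $T$. The vulnerable edges are the $N=n_1+\dots+n_k$ edges leaving $S$. They form the set $\mU_S$.
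\end{definition}

For $y\in\mA^N$, we denote by $y_i\in\mA^{n_i}$ the part of $y$ that enters $V_i$.

\begin{definition}
A \textbf{network code} $\mF$ consists of functions $\mF_i\colon\mA^{n_i}\to\mA^{o_i}$, $i\in[k]$. A nonempty \textbf{outer code} $\mC\subseteq\mA^N$ is \textbf{unambiguous} for $\mF$ if there are no distinct $x,x'\in\mC$ and words $y,y'\in\mA^N$ with
\[
\dH(x,y)\le t,\qquad \dH(x',y')\le t,\qquad \mF_i(y_i)=\mF_i(y_i')\ \text{ for all } i\in[k].
\]
Let $M(\mN,q,t)$ be the largest size of an outer code that is unambiguous for some network code. The \textbf{one-shot capacity} is $\CC_1(\mN,\mA,\mU_S,t)=\log_q M(\mN,q,t)$.
\end{definition}

We call the values of $\mF_i$ the \textbf{output states} of $V_i$. They may be labeled in any way, as long as there are at most $q^{o_i}$ of them.

\begin{remark}\label{rem:mono}
The number $M(\mN,q,t)$ is nondecreasing in $q$. To use a scheme designed for a subalphabet, each node first replaces the symbols outside the subalphabet by a fixed symbol in it. This changes only coordinates that were already corrupted.
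\end{remark}

For these networks, the cut-set bound takes the following form.

\begin{theorem}[Generalized Network Singleton Bound; see~\cite{RK,BKR}]\label{thm:singleton}
We have
\[
\CC_1(\mN,\mA,\mU_S,t)\le \min_{P\subseteq[k]}\Bigg(\sum_{i\notin P}o_i+\Big(\sum_{i\in P}n_i-2t\Big)^+\Bigg).
\]
\end{theorem}

\begin{definition}
Let $s\ge1$ be an integer. We say that $(\mN,t)$ is \textbf{source-limited of rate $s$} if $N=2t+s$ and
\begin{equation}\label{eq:out}
o_i\ge\min\{n_i,s\}\quad\text{for all } i\in[k].
\end{equation}
In any simple 2-level network, a node $V_i$ with $o_i=s<n_i$ is called a \textbf{bottleneck} at rate $s$.
\end{definition}

If $N=2t+s$, then~\eqref{eq:out} holds exactly when the bound of Theorem~\ref{thm:singleton} equals $s$. Indeed, the term of $P$ is $\sum_{i\notin P}o_i+(s-\sum_{i\notin P}n_i)^+$. It equals $s$ for $P=[k]$, it is always at least $s$ under~\eqref{eq:out}, and it is smaller than $s$ for $P=[k]\setminus\{i\}$ if~\eqref{eq:out} fails at $i$.

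\begin{notation}
For $i\in[k]$ we let
\[
\kappa_i=\min\{N-n_i,\ 2t-N+n_i\}=2m_i+\alpha_i,\qquad m_i\in\mathbb{Z},\quad\alpha_i\in\{0,1\}.
\]
If $N=2t+s$, then $\kappa_i=\min\{N-n_i,\,n_i-s\}$.
\end{notation}

\section{Counting Output States}\label{sec:upper}

In this section we bound from below the number of output states of a single node. We fix a node $V_i$ with $N-n_i\le 2t$ and let $g=2t-N+n_i$. Then $0\le g\le 2t$ and $\kappa_i=\min\{g,2t-g\}$.

\begin{lemma}\label{lem:sep}
Let $\mC$ be unambiguous for $\mF$, let $x,x'\in\mC$ be distinct, and let $z,z'\in\mA^{n_i}$. Suppose that $e=\dH(z,x_i)$ and $e'=\dH(z',x'_i)$ satisfy $e,e'\le t$ and $e+e'\le g$. Then $\mF_i(z)\ne\mF_i(z')$.
\end{lemma}
\begin{proof}
The number of source edges that do not enter $V_i$ is $2t-g\le(t-e)+(t-e')$. So there is a word on these edges that differs from $x$ in at most $t-e$ places and from $x'$ in at most $t-e'$ places. Completing it by $z$ and by $z'$ gives words within distance $t$ of $x$ and of $x'$, respectively. They agree at all nodes other than $V_i$, so $V_i$ must distinguish them.
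\end{proof}

\begin{lemma}\label{lem:upper}
Let $s\ge1$ be an integer with $w=N-2t-s+1\ge1$, and let $L_i=1+\lfloor\kappa_i/(2w)\rfloor$. Let $\mC$ be unambiguous for $\mF$.
\begin{enumerate}
\item We have $|\mC|\le q^{o_i}/L_i+q^{s-1}$.
\item If $N=2t+1$ and $|\mC|\ge2$, then $(m_i+1)|\mC|+\alpha_i\le q^{o_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $n_i=(s-1)+(g+w)$. Call $x\in\mC$ \textit{paired} if another codeword $x^*$ agrees with $x$ on the first $s-1$ edges entering $V_i$, and fix such an $x^*$. At most $q^{s-1}$ codewords are not paired. For paired $x$ and $0\le e\le g+w$, let $z(x,e)$ be obtained from $x_i$ by overwriting $e$ of its last $g+w$ coordinates with those of $x_i^*$. Then
\[
\dH(z(x,e),x_i)\le e,\qquad \dH(z(x,e),x^*_i)\le g+w-e.
\]
Let $\gamma=(g-t)^+$ and $e_j=\gamma+jw$ for $0\le j<L_i$. We have $e_j\le\gamma+\kappa_i/2=g/2\le t$.

We claim that the words $z(x,e_j)$ have pairwise different output states. For two different paired codewords, this follows from Lemma~\ref{lem:sep} and $e_j+e_{j'}\le g$. For the same codeword $x$ and $j<j'$, we have
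\[
\dH(z(x,e_{j'}),x_i^*)\le g+w-e_{j'}\le g-e_j\le g-\gamma\le t,
\]
so Lemma~\ref{lem:sep} applies to $x$ and $x^*$. Hence $L_i(|\mC|-q^{s-1})\le q^{o_i}$, which is Part~1.

In Part~2 we have $s=w=1$ and $L_i=m_i+1$, and every codeword is paired. This gives $(m_i+1)|\mC|$ states. If $\alpha_i=1$, then $g=2h+1$ with $h+1\le t$, and all $e_j$ are at most $h$. Fix $x\in\mC$. The word $z(x,h+1)$ is within distance $h+1$ of both $x_i$ and $x_i^*$. Every $u\in\mC$ differs from one of $x$ and $x^*$. By Lemma~\ref{lem:sep}, the state of $z(x,h+1)$ therefore differs from that of every $z(u,e_j)$.
\end{proof}

\section{Source-Limited Networks of Rate One}\label{sec:one}

Every simple 2-level network with $N=2t+1$ is source-limited of rate $1$. We show that the conditions imposed by Lemma~\ref{lem:upper} on the individual nodes are also jointly sufficient. The nodes send majority counts, as in~\cite{HKKR}.

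\begin{lemma}\label{lem:vote}
Let $N=2t+1$ and $1\le M\le q$. If $(m_i+1)M+\alpha_i\le q^{o_i}$ for all $i\in[k]$, then $M(\mN,q,t)\ge M$.
\end{lemma}
\begin{proof}
Identify $[M]$ with a subset of $\mA$ and use the repetition code over $[M]$. If $k=1$, the node decodes by majority. So let $k\ge2$, which gives $n_i\le2t$ for all $i$.

If some $u\in[M]$ occurs $r>n_i/2$ times in its input, then $V_i$ outputs $(u,\min\{r,t+1\})$. Otherwise it outputs an alarm symbol when $n_i$ is even, and $(1,(n_i+1)/2)$ when $n_i$ is odd. In the last case $(n_i+1)/2\le t$. Since $\alpha_i=1$ exactly when $n_i$ is even, the number of states is at most
\[
M\big(\min\{n_i,t+1\}-\lfloor n_i/2\rfloor\big)+\alpha_i=(m_i+1)M+\alpha_i .
\]

Suppose that $y$ contains $v\in[M]$ at least $t+1$ times, that $y'$ contains $v'\in[M]\setminus\{v\}$ at least $t+1$ times, and that $y$ and $y'$ give the same states. No node can output $(u,t+1)$, since this would force $v=u=v'$. A state $(u,r)$ of $V_i$ with $r\le t$ guarantees that $u$ occurs at most $r$ times and that every other element of $[M]$ occurs at most $n_i-r<r$ times. The alarm symbol guarantees that every element of $[M]$ occurs at most $n_i/2$ times. In both cases, the number of occurrences of $v$ in $y_i$ plus the number of occurrences of $v'$ in $y_i'$ is at most $n_i$. Summing over $i$ gives $2t+2\le N$, a contradiction.
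\end{proof}

\begin{theorem}\label{thm:exact}
Let $\mN$ be a simple 2-level network with $N=2t+1$. For every $q\ge2$ we have
\[
M(\mN,q,t)=\max\left\{1,\ \min\left\{q,\ \min_{i\in[k]}\left\lfloor\frac{q^{o_i}-\alpha_i}{m_i+1}\right\rfloor\right\}\right\}.
\]
\end{theorem}
\begin{proof}
A code of size $1$ is always unambiguous. The upper bound follows from Theorem~\ref{thm:singleton} and Part~2 of Lemma~\ref{lem:upper}, which applies to every node. The lower bound is Lemma~\ref{lem:vote}.
\end{proof}

\begin{example}
For $\mathfrak{E}_t$ we have $\kappa_1=t-1$ and $\kappa_2=t$, and Theorem~\ref{thm:exact} returns~\eqref{eq:E}. For $t=4$ and $q\ge3$ the size is $\lfloor q/3\rfloor$. If the same nine source edges are divided as in $([3,3,3],[1,1,1])$, the size becomes $\lfloor q/2\rfloor$.
\end{example}

\section{Source-Limited Networks of Arbitrary Rate}\label{sec:any}

We now construct codes that asymptotically match Part~1 of Lemma~\ref{lem:upper}. The construction has one parameter $g_i$ per node. For source-limited networks we will take $g_i=n_i-s$; the extra freedom is used in Section~\ref{sec:families}.

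\begin{notation}\label{not:g}
Let $s\ge1$ satisfy~\eqref{eq:out} and let $\rho_i=n_i-s$. We call $V_i$ \textbf{forwarding} if $o_i\ge n_i$, and \textbf{compressing} otherwise. A compressing node has $o_i\ge s$ and $\rho_i\ge1$. Suppose that we are given integers $g_i$, with $g_i=\rho_i$ at forwarding nodes and $0\le g_i\le\min\{\rho_i,2t\}$ at compressing nodes, such that
\begin{equation}\label{eq:budget}
\sum_{i=1}^k(s+g_i)\ge 2t+s.
\end{equation}
For a compressing node we let
\[
w_i=\rho_i-g_i+1,\qquad \gamma_i=(g_i-t)^+,\qquad L_i=1+\left\lfloor\frac{\min\{g_i,2t-g_i\}}{2w_i}\right\rfloor .
\]
We omit the index $i$ when a single node is being discussed.
\end{notation}

\subsection{Two Lemmas on Subspaces}

Let $p\ge N$ be a prime and let $X=\F_p^{s\times s}$. For a node with $n$ incoming edges, let $\ev\colon\F_p^s\to\F_p^n$ evaluate a polynomial of degree less than $s$ at $n$ fixed distinct points, and let $R$ be its image. Maps defined on row vectors are applied to matrices row by row. For $E\subseteq[n]$, let $\F_p^E$ be the space of vectors in $\F_p^n$ supported on $E$. Let $X_E$ be the space of all $v\in X$ such that the columns of $\ev(v)$ outside $E$ vanish. Then
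\begin{equation}\label{eq:dim}
\dim X_E=s(|E|-\rho)^+.
\end{equation}

Consider a compressing node. Then $R$ is an $[n,s]$ Reed--Solomon code, so $R\cap\F_p^E=0$ if $|E|\le\rho$, and $R+\F_p^E=\F_p^n$ if $|E|\ge\rho$. The \textbf{type} of a matrix with $n$ columns is the family
\[
\tau=\{E\subseteq[n] \, : \, \text{every row of the matrix lies in } R+\F_p^E\}.
\]
It lists the sets of error locations that can explain the matrix. There are at most $2^{2^n}$ types, whatever the value of $p$. All rows of a matrix of type $\tau$ lie in
\[
Y_\tau=\bigcap_{E\in\tau}(R+\F_p^E)\supseteq R.
\]
An inclusion-minimal member $E$ of $\tau$ has size at most $\rho$. Erasure decoding therefore defines a surjective linear map $\pi_E\colon Y_\tau\to\F_p^s$, determined by $v-\ev(\pi_E(v))\in\F_p^E$. We identify $Y_\tau^s$ with the space of $s\times n$ matrices whose rows lie in $Y_\tau$.

The first lemma compresses such a matrix to fewer than $s^2$ field elements, and bounds the uncertainty that remains once the error locations are known.

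\begin{lemma}\label{lem:hash}
For every type $\tau$ there is a linear map $h_\tau$ on $Y_\tau^s$ of rank at most $s^2-1$ such that, for every minimal $E\in\tau$, the space $U_{\tau,E}=\pi_E(\ker h_\tau)\subseteq X$ satisfies
\[
\dim U_{\tau,E}\le s\max\{1,\,2|E|-\rho\}.
\]
\end{lemma}
\begin{proof}
Let $\dim Y_\tau=s+r$, and fix $E_0\in\tau$ of smallest size. Put $j=\lceil s/r\rceil-1$ if $r\ge1$, and $j=0$ if $r=0$. Then $j\le s-1$ and $jr\le s-1$. Define
\[
h_\tau(v_1,\dots,v_s)=\big(v_1,\dots,v_j,\ \pi_{E_0}(v_{j+1}),\dots,\pi_{E_0}(v_{s-1})\big).
\]
Its rank is $j(s+r)+(s-1-j)s=s^2-s+jr\le s^2-1$, and
\[
\ker h_\tau=\{0\}^j\times(\ker\pi_{E_0})^{s-1-j}\times Y_\tau,\qquad \dim\ker\pi_{E_0}=r.
\]
In particular, $\dim U_{\tau,E_0}=s$.

Let $E\ne E_0$ be another minimal member of $\tau$. Then $\emptyset\notin\tau$, so $r\ge1$. Suppose that $|E\cup E_0|\le\rho$. For $v\in Y_\tau$, the codewords $\ev(\pi_E(v))$ and $\ev(\pi_{E_0}(v))$ agree outside $E\cup E_0$, so they are equal and $v\in R+\F_p^{E\cap E_0}$. This gives $E\cap E_0\in\tau$, contrary to minimality. Hence $|E\cup E_0|>\rho$, and the spaces $R+\F_p^E$ and $R+\F_p^{E_0}$ span $\F_p^n$. Their intersection contains $Y_\tau$, so
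\[
r\le (s+|E|)+(s+|E_0|)-n-s\le 2|E|-\rho.
\]
Finally, $(j+1)r\ge s$ gives $\dim U_{\tau,E}\le(s-1-j)r+s\le sr$.
\end{proof}

For each node $V_i$, let $\mW_i$ be the family of all subspaces $X_F+X_{F'}$ with $F,F'\subseteq[n_i]$. If $V_i$ is compressing, we also include all subspaces $U_{\tau,E}+X_F+X_{F'}$. The sizes of these families are bounded independently of $p$. The second lemma puts the families in general position.

\begin{lemma}\label{lem:generic}
If $p$ is large enough, there are linear automorphisms $G_1,\dots,G_k$ of $X$ such that $\bigcap_i G_i^{-1}(W_i)=0$ for all choices of $W_i\in\mW_i$ with $\sum_i\operatorname{codim}W_i\ge s^2$.
\end{lemma}
\begin{proof}
Choose the $G_i$ independently and uniformly, and fix such a tuple $(W_i)$. A given one-dimensional subspace of $X$ lies in $G_i^{-1}(W_i)$ with probability at most $p^{-\operatorname{codim}W_i}$, and hence in the intersection with probability at most $p^{-s^2}$. There are fewer than $p^{s^2}/(p-1)$ such subspaces, so the intersection is nonzero with probability less than $1/(p-1)$. A union bound over the tuples finishes the proof when $p>\prod_i|\mW_i|$.
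\end{proof}

\subsection{The Outer Code and the Network Code}

Fix $G_1,\dots,G_k$ as in Lemma~\ref{lem:generic}, and let
\[
\ell=1+\max_i\, s\,n_i2^{n_i},\qquad I=[\ell]^k,\qquad q_0=p^{s\ell^k}.
\]
The elements of $I$ are called \textbf{slots}. For $0\le i\le k$, a \textbf{block of level $i$} is a subset of $I$ obtained by fixing the last $k-i$ coordinates. Thus a block of level $0$ is a single slot, and $I$ is the only block of level $k$. A block of level $i\ge1$ is the union of $\ell$ blocks of level $i-1$, its \textbf{children}.

A \textbf{message} is an element $x=(x[\omega])_{\omega\in I}$ of $X^I$. There are $q_0^s$ messages. Let $c_i(x)$ be the matrix obtained by stacking the $s\times n_i$ matrices $\ev(G_i(x[\omega]))$ for $\omega\in I$. We view its $n_i$ columns as symbols of the alphabet $\F_p^{s\ell^k}$, which has size $q_0$. The source encodes $x$ by sending $c_i(x)$ to $V_i$. For an input $y_i$ of $V_i$, we write $y_i[\omega]$ for the $s\times n_i$ submatrix in slot $\omega$.

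Let $\mM\subseteq X^I$ be any nonempty set of messages. A forwarding node outputs its input. A compressing node $V_i$ with input $y_i$ acts as follows, with all choices made by a fixed rule.
\begin{enumerate}
\item Suppose that $f=\dH(y_i,c_i(u))\le g_i/2$ for some $u\in\mM$. Then $V_i$ outputs the \textbf{regular state}
\[
\big(u,\ \lfloor (f-\gamma_i)^+/w_i\rfloor\big).
\]
\item Otherwise $V_i$ outputs an \textbf{alarm state}. For each block $\beta$ of level $i$, it computes the type $\tau$ of the restriction of $y_i$ to $\beta$. For every $E\subseteq[n_i]$ with $E\notin\tau$, it \textbf{selects} a child of $\beta$ in which some row of $y_i$ lies outside $R+\F_p^E$. The alarm state records, for each such $\beta$:
\begin{itemize}
\item the type $\tau$ and the set of selected children;
\item the matrix $y_i[\omega]$ for every slot $\omega$ of a selected child;
\item the value $h_\tau(y_i[\omega])$ for every slot $\omega\in\beta$.
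\end{itemize}
\end{enumerate}

The selected children serve to reveal error locations. A node does not know what the other nodes select, and for this reason each node works at its own level.

\begin{lemma}\label{lem:count}
There is a constant $B$, independent of $p$ and $\mM$, such that every compressing node $V_i$ has at most $L_i|\mM|+Bq_0^s/p$ output states.
\end{lemma}
\begin{proof}
Since $g/2-\gamma=\min\{g,2t-g\}/2$, the second entry of a regular state lies in $\{0,\dots,L_i-1\}$.

In an alarm state, consider one block of level $i$. There are at most $2^{2^n+\ell}$ choices for the type and the set of selected children. At most $2^n$ children are selected, each with $\ell^{i-1}$ slots. By Lemma~\ref{lem:hash} and the choice of $\ell$, the rest of the record is described by at most
\[
sn2^n\ell^{i-1}+(s^2-1)\ell^i\le s^2\ell^i-1
\]
elements of $\F_p$. Multiplying over the $\ell^{k-i}$ blocks gives at most $Bp^{s^2\ell^k-1}$ alarm states, for a suitable $B$.
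\end{proof}

\subsection{Unambiguity}

In this subsection we fix messages $x,x'\in\mM$ and words $y,y'$ within distance $t$ of their respective encodings. We assume that every node has the same output for $y$ and $y'$, and we prove that $x=x'$.

Let $E_i$ be the set of nonzero columns of $y_i-c_i(x)$ and let $e_i=|E_i|$. Define $E_i'$ and $e_i'$ in the same way from $y_i'-c_i(x')$. Then $\sum_ie_i\le t$ and $\sum_ie_i'\le t$.

\begin{definition}
The node $V_i$ \textbf{constrains} the slot $\omega$ if $G_i(x[\omega]-x'[\omega])\in W$ for some $W\in\mW_i$ with $\dim W\le s(e_i+e_i'-g_i)^+$.
\end{definition}

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item If all nodes constrain $\omega$, then $x[\omega]=x'[\omega]$.
\item If $y_i[\omega]=y_i'[\omega]$, then $V_i$ constrains $\omega$.
\item A compressing node that outputs a regular state constrains every slot.
\end{enumerate}
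\end{lemma}
\begin{proof}
For Part~1, let $W_i$ be the subspace given by $V_i$. If $e_i+e_i'\le g_i$ for some $i$, then $W_i=0$ and we are done. Otherwise, \eqref{eq:budget} gives
\[
\sum_i\operatorname{codim}W_i\ge s\sum_i(s+g_i-e_i-e_i')\ge s^2,
\]
and Lemma~\ref{lem:generic} applies.

For Part~2, take $W=X_{E_i\cup E_i'}$ and use~\eqref{eq:dim} together with $g_i\le\rho_i$.

For Part~3 we may assume $x\neq x'$, since otherwise $W=X_\emptyset=0$ works. Let $u$ be the message in the common state, and let $f,f'\le g/2$ be the distances of $y_i,y_i'$ from $c_i(u)$. Let $F$ and $F'$ be the sets of nonzero columns of $c_i(x)-c_i(u)$ and $c_i(x')-c_i(u)$. Then $|F|\le e+f$ and $|F'|\le e'+f'$, and $G_i(x[\omega]-x'[\omega])$ lies in $W=X_F+X_{F'}$ for every $\omega$. By~\eqref{eq:dim}, $x\ne u$ implies $|F|>\rho$, and likewise for $x'$.

If both $x$ and $x'$ differ from $u$, then
\[
\dim W\le s(|F|+|F'|-2\rho)\le s(e+e'+g-2\rho)\le s(e+e'-g).
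\]
Otherwise, by symmetry, $x=u\ne x'$. Then $f=e$ and $W=X_{F'}$. We claim that $f'\le f+w-1$. If $\gamma=0$, this follows from $\lfloor f/w\rfloor=\lfloor f'/w\rfloor$. If $\gamma>0$, then $f'\ge|F'|-e'\ge\rho+1-t=\gamma+w$. The second entry of the common state is then positive, so $f>\gamma$ and $\lfloor (f-\gamma)/w\rfloor=\lfloor (f'-\gamma)/w\rfloor$. This proves the claim, and we obtain
\[
\dim W=s(|F'|-\rho)\le s(e'+e+w-1-\rho)=s(e+e'-g).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:alarm}
Suppose that $V_i$ outputs an alarm state. Let $\beta$ be a block of level $i$, and let $D$ be the union of its selected children. If $x$ and $x'$ agree on $D$, then $V_i$ constrains every slot of $\beta$.
\end{lemma}
\begin{proof}
As the outputs are equal, $y_i$ and $y_i'$ have the same type $\tau$ on $\beta$ and agree on $D$. So the error matrices $y_i-c_i(x)$ and $y_i'-c_i(x')$ have the same restriction to $D$. Let $J\subseteq E\cap E'$ be the set of nonzero columns of this restriction. All rows of $y_i$ in $D$ lie in $R+\F_p^{J}$, and the selection rule forces $J\in\tau$. Choose a minimal member $E_*$ of $\tau$ with $E_*\subseteq J$.

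Let $\omega\in\beta$, $v=\pi_{E_*}(y_i[\omega])$ and $v'=\pi_{E_*}(y'_i[\omega])$. Since $h_\tau(y_i[\omega])=h_\tau(y'_i[\omega])$, we have $v-v'\in U_{\tau,E_*}$. Both $\ev(v)$ and $\ev(G_i(x[\omega]))$ agree with $y_i[\omega]$ outside the columns in $E$, so $G_i(x[\omega])-v\in X_E$. Similarly, $G_i(x'[\omega])-v'\in X_{E'}$. Therefore
\[
G_i(x[\omega]-x'[\omega])\in W=U_{\tau,E_*}+X_E+X_{E'}.
\]

Because $x,x'\in\mM$ and the state is an alarm state, we have $e,e'>g/2$. Also $\rho>g/2$, since $\rho\ge\max\{1,g\}$. Hence the integer $\lambda=\min\{e,\rho\}+\min\{e',\rho\}-g$ is at least $1$. It is also at least $2|E_*|-\rho$, because $|E_*|\le\min\{e,e',\rho\}$ and $g\le\rho$. By Lemma~\ref{lem:hash} and~\eqref{eq:dim},
\[
\dim W\le s\lambda+s(e-\rho)^++s(e'-\rho)^+=s(e+e'-g).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unamb}
We have $x=x'$. Thus the encodings of the messages in $\mM$ form an unambiguous code of size $|\mM|$.
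\end{lemma}
\begin{proof}
We prove the following by induction on $i\in\{0,\dots,k\}$: if $\beta$ is a block of level $i$ and each of $V_{i+1},\dots,V_k$ constrains every slot of $\beta$, then $x$ and $x'$ agree on $\beta$. The case $i=k$ is the lemma, and the case $i=0$ is Part~1 of Lemma~\ref{lem:basic}.

Let $i\ge1$. It suffices to show that $V_i$ constrains every slot of $\beta$, because the induction hypothesis then applies to each child of $\beta$. If $V_i$ is forwarding or outputs a regular state, this holds by Parts~2 and~3 of Lemma~\ref{lem:basic}. Suppose that $V_i$ outputs an alarm state, and let $\beta'$ be a selected child of $\beta$. The inputs $y_i$ and $y_i'$ agree on $\beta'$, so $V_i$ constrains every slot of $\beta'$ by Part~2 of Lemma~\ref{lem:basic}. By the induction hypothesis, $x$ and $x'$ agree on $\beta'$. This holds for every selected child, so Lemma~\ref{lem:alarm} shows that $V_i$ constrains every slot of $\beta$.
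\end{proof}

\subsection{The Leading Constant}

It remains to choose the size of $\mM$ and the prime $p$.

\begin{proposition}\label{prop:lower}
In the setting of Notation~\ref{not:g}, let $L$ be the maximum of $L_i$ over the bottlenecks at rate $s$, with $L=1$ if there are none. Then $M(\mN,q,t)\ge(1-o(1))\,q^s/L$.
\end{proposition}
\begin{proof}
Let $q$ be large and let $p$ be the largest prime with $q_0=p^{s\ell^k}\le q$. The exponent does not depend on $q$, so $p\to\infty$, and $q_0/q\to1$ by the prime number theorem. Take any set $\mM$ of $\lfloor(1-B/p)q_0^s/L\rfloor$ messages.

By Lemma~\ref{lem:count}, a bottleneck has at most $q_0^s$ states. Any other compressing node has $o_i\ge s+1$ and at most $(L_i+B)q_0^s\le q_0^{s+1}$ states. A forwarding node has $q_0^{n_i}\le q_0^{o_i}$ states. We thus have a network code over an alphabet of size $q_0$, and the result follows from Lemma~\ref{lem:unamb} and Remark~\ref{rem:mono}.
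\end{proof}

The upper and lower bounds together give the main result of the paper.

\begin{theorem}\label{thm:main}
Let $(\mN,t)$ be source-limited of rate $s$, and let
\[
L=1+\max_{i\,:\,o_i=s<n_i}\left\lfloor\frac{\min\{n_i-s,\,N-n_i\}}{2}\right\rfloor,
\]
where an empty maximum is $0$. As $q\to\infty$ we have
\[
M(\mN,q,t)=(1+o(1))\,\frac{q^s}{L},\qquad\text{that is,}\qquad
\CC_1(\mN,\mA,\mU_S,t)=s-\frac{\ln L+o(1)}{\ln q}.
\]
\end{theorem}
\begin{proof}
If there is no bottleneck, the upper bound is Theorem~\ref{thm:singleton}. Otherwise, every bottleneck satisfies $N-n_i<2t$, and Part~1 of Lemma~\ref{lem:upper} with $w=1$ gives $M(\mN,q,t)\le q^s/L+q^{s-1}$.

For the lower bound, take $g_i=\rho_i=n_i-s\le2t$ for all $i$. Then~\eqref{eq:budget} holds with equality, and compressing nodes have $w_i=1$ and $\min\{g_i,2t-g_i\}=\kappa_i$. Now apply Proposition~\ref{prop:lower}.
\end{proof}

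\begin{example}
Let $\mN=([4,4],[2,2])$ and $t=3$. Then $s=2$, both nodes are bottlenecks, and $\kappa_1=\kappa_2=2$. A largest unambiguous code has size $(1+o(1))q^2/2$. In particular, the losses at different bottlenecks do not accumulate.
\end{example}

\section{Applications to Two Known Families}\label{sec:families}

\subsection{Family A}

With adversarial power $t$, the network $\mathfrak{A}_t=([t,2t],[t,t])$ is source-limited of rate $t$. Its only bottleneck is $V_2$, and $\kappa_2=t$. Theorem~\ref{thm:main} and Lemma~\ref{lem:upper} show that Family~A loses the same factor as Family~E.

\begin{corollary}
For every fixed $t\ge1$ we have
\[
(1-o(1))\,\frac{q^t}{\lfloor t/2\rfloor+1}\ \le\ M(\mathfrak{A}_t,q,t)\ \le\ \frac{q^t}{\lfloor t/2\rfloor+1}+q^{t-1},
\]
where the upper bound holds for all $q\ge2$.
\end{corollary}

\subsection{The Family $\mathfrak{S}_{a,b,s}$}

The networks $\mathfrak{S}_{a,b,s}=([a,b+s],[a,s])$, with $a,s\ge1$ and $b\ge0$, were introduced in~\cite[Section~4]{HKKR} and studied there for $t=1$. They need not be source-limited. To treat them, we allow surplus source edges when there is only one bottleneck.

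\begin{theorem}\label{thm:single}
Let $s\ge1$ satisfy~\eqref{eq:out} and $N\ge2t+s$. Suppose that $V_j$ is the only bottleneck at rate $s$ and that $N-n_j\le2t$. As $q\to\infty$ we have
\[
M(\mN,q,t)=(1+o(1))\,\frac{q^s}{L},\qquad L=1+\left\lfloor\frac{\kappa_j}{2(N-2t-s+1)}\right\rfloor .
\]
\end{theorem}
\begin{proof}
The upper bound is Part~1 of Lemma~\ref{lem:upper}. For the lower bound, take $g_j=2t-N+n_j$, and $g_i=\rho_i$ for $i\ne j$. The hypotheses give $0\le g_j\le\min\{\rho_j,2t\}$, and $g_i\le N-n_j\le 2t$ for $i\ne j$. Condition~\eqref{eq:budget} holds with equality, and $w_j=N-2t-s+1$. So $L_j=L$, and Proposition~\ref{prop:lower} applies.
\end{proof}

If $a+b+s\le2t$, then $\mathfrak{S}_{a,b,s}$ has capacity $0$ by Theorem~\ref{thm:singleton}. The next result covers all other parameters.

\begin{corollary}
Let $a+b+s>2t$. As $q\to\infty$ we have
\[
M(\mathfrak{S}_{a,b,s},q,t)=(1+o(1))\cdot
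\begin{cases}
q^{a+s-2t} & \text{if } 2t<a,\\[2pt]
q^s\Big/\Big(1+\Big\lfloor\dfrac{\min\{a,2t-a\}}{2(a+b-2t+1)}\Big\rfloor\Big) & \text{if } a\le 2t\le a+b,\\[8pt]
q^{a+b+s-2t} & \text{if } a+b<2t.
\end{cases}
\]
\end{corollary}
\begin{proof}
If $2t<a$, the upper bound is Theorem~\ref{thm:singleton} with $P=\{1\}$. For the lower bound, $V_2$ ignores $b$ of its inputs. The remaining network $([a,s],[a,s])$ is source-limited and has no bottleneck, so Theorem~\ref{thm:main} applies.

If $a\le2t\le a+b$ and $b\ge1$, apply Theorem~\ref{thm:single} with $j=2$. If $a=2t$ and $b=0$, or if $a+b<2t$, then the network is source-limited of rate $a+b+s-2t$ and has no bottleneck at that rate. Theorem~\ref{thm:main} again gives the result.
\end{proof}

\section{Conclusions and Future Research Questions}\label{sec:concl}

We computed the capacity of every simple 2-level network with $2t+1$ source edges against $t$ errors on those edges. We also found the leading constant of the largest code size for every source-limited network. For $s\ge2$ our lower bounds are only asymptotic, and the construction needs very large alphabets. This leads to the first question.

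\begin{enumerate}
\item For source-limited networks of rate $s\ge2$, what is the order of magnitude of the difference between $M(\mN,q,t)$ and $q^s/L$?
\end{enumerate}

When there are surplus source edges and several bottlenecks, Proposition~\ref{prop:lower} divides the surplus among the nodes, whereas Lemma~\ref{lem:upper} grants all of it to each node. The two bounds then need not agree.

\begin{enumerate}\setcounter{enumi}{1}
\item Determine the asymptotic size of a largest unambiguous code in this case.
\end{enumerate}

\end{document}
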